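\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ge}{\Gamma_{\!\mathrm{e}}}

\begin{document}

\title[Refined Mean Field at a Critical Attractor]{A Time-Uniform Refined
Mean Field Approximation of Every Order for Synchronous Population Models
with a Non-Degenerate Critical Attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The refined mean field approximation of Gast, Latella and Massink corrects the
deterministic limit of $N$ synchronous objects by a term in $1/N$. It is valid
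at a fixed time, and in steady-state if the attractor is exponentially stable.
Without exponential stability it can break down, and these authors asked how
the right correction can be computed.

We consider smooth models with a global attractor that is critical: the
Jacobian has semisimple eigenvalues of modulus one, a normal form term of
degree $2r+1$ stabilises the corresponding directions, and the noise reaches
all of them. We expand expected performance indicators to every order in
$N^{-1/(2r+2)}$, uniformly in time, for initial states within
$O(N^{-1/(2r+2)})$ of the attractor. Under a non-expansion condition, which
holds at generic supercritical period-doubling and Neimark--Sacker points, we
obtain approximations of any polynomial accuracy, uniformly over all times and
all initial states. The steady-state has a complete expansion in powers of
$N^{-1/(r+1)}$, without this last condition. For the example that prompted the
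question, we give the first two corrections in closed form.
\end{abstract}

\maketitle

\section{Introduction}

A population model describes $N$ similar objects whose transitions depend on
the proportion of objects in each state. When all objects move at the ticks of
a common clock, the vector $M(t)$ of these proportions is close, for large $N$,
to an orbit $\Phi_t(m)$ of a deterministic map $\Phi$ \cite{LMM}. This mean
field approximation is cheap to evaluate, but it is blind to the size of the
system.

Gast, Latella and Massink \cite{GLM} computed the first size effect. Their main
theorem identifies the limit of $N(\E[h(M(t))]-h(\Phi_t(m)))$ for each fixed
$t$, and their second theorem does the same in steady-state when $\Phi$ has an
exponentially stable global attractor. They also studied numerically a
two-state model whose attractor is not exponentially stable. There the
correction is useful only for a short time, and a curve fit suggests a
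steady-state bias of $-0.0975/\sqrt N+0.14/N$. They left open whether such
constants can be derived systematically.

\paragraph*{Contributions}
We extend both theorems to every order, and the transient one to all times, for
a class of attractors that are not exponentially stable. We assume that the
model is smooth and has a \emph{critical attractor of order $r$}, denoted by
$m_*$. This means that $m_*$ attracts all orbits, that the eigenvalues of
modulus one of the Jacobian are semisimple and the others smaller, that the
leading term of the normal form has degree $2r+1$ and is stable, and that the
averaged noise is non-degenerate in the neutral directions. The number of
neutral directions is arbitrary, and we assume neither reversibility nor any
arithmetic condition on the eigenvalues. Let $\eps=N^{-1/(2r+2)}$ and
$\tau=N^{r/(r+1)}$. For smooth $h$ we prove the following.
\begin{itemize}
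\item From initial states within $O(\eps)$ of $m_*$, $\E[h(M(t))]$ has a
  complete expansion in powers of $\eps$, uniformly in $t\ge0$
  (Theorem~\ref{th:main}(i)).
\item If the normal form is also non-expanding, the series in $1/N$ stays
  asymptotic from every initial state as long as $t\ll\tau$. Composing the two
  expansions gives an error smaller than any prescribed power of $1/N$,
  uniformly over all times and all initial states
  (Theorem~\ref{th:main}(ii)--(iii)). This covers the generic supercritical
  period-doubling and Neimark--Sacker points.
\item Steady-state expectations have a complete expansion in powers of
  $N^{-1/(r+1)}$, whose coefficients are given by an explicit recursion
  (Theorem~\ref{th:steady}).
\end{itemize}
The last result answers the question of \cite{GLM} for this class of models. In
their example the two constants are $-0.09757\ldots$ and $0.01602\ldots$
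(Proposition~\ref{prop:example}). This confirms the first fitted value and
corrects the second.

\paragraph*{Related work}
The analysis of mean field errors by Stein's method goes back to
\cite{Ying,Gast,GVH}. For asynchronous models, the term in $1/N^2$ is obtained
in \cite{GBT}, a time-uniform $O(1/N)$ bound in \cite{CH}, and a steady-state
refinement for heterogeneous objects in \cite{Ying2}. For interacting
diffusions, see \cite{CST} for expansions of every order on a finite horizon
and \cite{DT,BD} for time-uniform estimates. The long-time results in these
papers rely on exponential relaxation of the limit. Proposition~\ref{prop:exp}
below is the expected synchronous counterpart; we include it for comparison.

Non-Gaussian fluctuations at a critical point are classical \cite{EN,Dawson}.
At a Hopf point, an averaged diffusion limit is proved in \cite{DPT,ADP}, and a
stationary scaling limit for stochastic gradient descent at a flat minimum in
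\cite{ZMM}. For the critical Curie--Weiss measure, rates of convergence are
given in \cite{CS,EL} and a first Edgeworth correction in \cite{RS}. Closest to
our example, Noble et al.\ \cite{NKHM} use an exponential ansatz to derive the
quartic law, its first corrections and the shift of the mean for
one-dimensional period-doubling maps with Gaussian noise. The scales $\eps$ and
$\tau$ and the type of limiting diffusion are therefore known. What we add is
the expansion of every order at such attractors, with an error that is uniform
in time; we know of no earlier result of this kind. Our proofs borrow the
iteration of backward and Poisson equations from the weak error analysis of
numerical schemes \cite{TT,DF}, and the use of a slow part and an initial layer
from singular perturbation theory \cite{KY}.

\paragraph*{Outline}
Section~\ref{sec:prelim} contains the model and the assumptions.
Section~\ref{sec:main} states and proves the two theorems.
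Section~\ref{sec:codim} applies them to period-doubling and Neimark--Sacker
points, and Section~\ref{sec:example} to the two-state model of \cite{GLM}.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\calU\subset\R^n$ be the unit simplex and
$\calU_N=\calU\cap N^{-1}\mathbb{Z}^n$. A function on $\calU$ is \emph{smooth}
if it extends to a $C^\infty$ function on the affine hull of $\calU$.
Derivatives are taken along this hull. We write $|\cdot|$ for Euclidean and
operator norms, $\|f\|$ for the supremum of $|f|$ on $\calU$, $\|X\|_k$ for the
$L^k$ norm of a random variable, and a dot for the contraction of tensors.
Positive constants $c,C,q$ may change from line to line. They may depend on the
model, on $h$ and on the orders of expansions, derivatives and moments, but
never on $N$, on time or on the initial state.

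\subsection{Synchronous Mean Field Model}

There are $N$ objects with states in $\{1,\dots,n\}$, and $M(t)\in\calU_N$ is
their occupancy measure. Given $M(t)=m$, the objects move independently, from
$i$ to $j$ with probability $\mathbf K_{ij}(m)$. We assume that $\mathbf K$ is
smooth, and extend it so that its rows sum to one. Let
$\Phi(m)=m\mathbf K(m)$, let $\Phi_t$ be its $t$-th iterate, and let $P$ be the
transition operator of $M$, so that
\[ P^th(m)=\E[h(M(t))\mid M(0)=m]. \]

Given $M(0)=m$, the noise $E=M(1)-\Phi(m)$ is an average of $N$ independent
centred vectors, $Nm_i$ of which have a law determined by row $i$ of
$\mathbf K(m)$. Its cumulant of order $j\ge2$ is thus $N^{1-j}$ times a
polynomial in $m$ and $\mathbf K(m)$. By the moment--cumulant formula, for
$j\ge2$,
\begin{equation}\label{eq:noise}
 \E[E^{\otimes j}]=\sum_{j/2\le k\le j-1}N^{-k}\Gamma_{j,k}(m),
 \qquad \|E\|_j\le CN^{-1/2},
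\end{equation}
with smooth tensors $\Gamma_{j,k}$. The matrix $\Gamma=\Gamma_{2,1}$ is the one
of \cite{GLM}. Put $\calL_0f=f\circ\Phi$ and
$\calL_kf=\sum_{j=k+1}^{2k}\frac1{j!}(D^jf)(\Phi)\cdot\Gamma_{j,k}$ for
$k\ge1$. Starting from $\calV_{0,0}f=f$ and $\calV_{k,0}f=0$ for $k\ge1$,
define
\begin{equation}\label{eq:V}
 \calV_{k,t+1}f=\sum_{l=0}^k\calL_l\calV_{k-l,t}f,\qquad
 \calV^{[J]}_tf=\sum_{k=0}^JN^{-k}\calV_{k,t}f .
\end{equation}
Then $\calV_{0,t}h=h\circ\Phi_t$ is the mean field approximation. By the chain
rule, $\calV_{1,t}h=Dh(\Phi_t)V_t+\frac12D^2h(\Phi_t)\cdot W_t$, with $V_t$ and
$W_t$ as in \cite[Theorem~1]{GLM}. That theorem states that
$P^th=\calV_t^{[1]}h+o(1/N)$ for fixed $t$, when $\Phi$ and $h$ are $C^2$ and
the initial states converge.

\subsection{Critical Attractors}

Let $m_*$ be a fixed point of $\Phi$ and $A=D\Phi(m_*)$. Suppose that the
eigenvalues of $A$ have modulus at most one, and that those of modulus one are
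semisimple, with total multiplicity $d\ge1$. We fix linear coordinates
$\eta=(x,y)\in\R^d\times\R^{n-1-d}$ on the tangent space of $\calU$ in which
$A=\mathrm{diag}(U,S)$, with $U$ orthogonal and $|S|<1$. We call $m_*$ a
\emph{critical attractor of order $r\ge1$} if, in addition:
\begin{itemize}
\item[(A1)] $\Phi_t(m)\to m_*$ for every $m\in\calU$.
\item[(A2)] There is a polynomial map $\Psi(m)=m-m_*+O(|m-m_*|^2)$ such that,
  near $0$, the components of $F=\Psi\circ\Phi\circ\Psi^{-1}$ satisfy
  \begin{align*}
   F^x(\eta)&=U(x+b(x))+O(|\eta|^{2r+2}),\\
   F^y(\eta)&=Sy+O(|y||\eta|)+O(|\eta|^{2r+2}),
  \end{align*}
  where $b$ is a homogeneous polynomial field of degree $2r+1$,
  $b(Ux)=Ub(x)$, and $0$ is asymptotically stable for $\dot z=b(z)$.
\item[(A3)] The matrix
  $\Sigma=\lim_{t\to\infty}\frac1t\sum_{i<t}U^{-i}\Gamma^{xx}U^i$ is positive
  definite, where $\Gamma^{xx}$ is the $xx$-block of $\Gamma(m_*)$.
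\end{itemize}
The Poincar\'e--Dulac procedure \cite{Arnold} removes all non-resonant
monomials up to any given degree. The terms that remain in $F^x$ do not involve
$y$ and commute with $U$, and those that remain in $F^y$ vanish at $y=0$. Thus
(A2) only asks that the first non-linear term left in $F^x$ be stable. Its
degree is then necessarily odd, since for an even degree $-z(-s)$ is a solution
whenever $z(s)$ is. Condition (A3) holds, for instance, if $\mathbf K(m_*)$ has
positive entries.

Part of Theorem~\ref{th:main} uses one more condition, which says that the flow
of $b$ does not expand some scale-invariant metric.
\begin{itemize}
\item[(NE)] There is a smooth field $G(z)$ of positive definite matrices on
  $\R^d\setminus\{0\}$, homogeneous of degree $0$, such that
  $DG[b]+G\,Db+Db^TG\le0$.
\end{itemize}

To a critical attractor we associate the scales and the weight
\[ \eps=N^{-1/(2r+2)},\qquad \tau=\eps^{-2r}=N\eps^2,\qquad
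   \omega(m)=1+|m-m_*|/\eps, \]
the rescaled variable $\xi=(z,w)=\Psi(m)/\eps$, and the diffusion on $\R^d$
\begin{equation}\label{eq:Z}
 dZ_s=b(Z_s)\,ds+\Sigma^{1/2}dB_s,\qquad
 Lf=Df\,b+\tfrac12D^2f\cdot\Sigma .
\end{equation}
Its semigroup is written $e^{sL}$. By Lemma~\ref{lem:diffusion} it has a unique
invariant law $\nu$. Finally, $h_k$ denotes the homogeneous term of degree $k$
in the Taylor series of $h\circ\Psi^{-1}$ at $0$.

\section{Time-Uniform Refined Approximation Theorem}\label{sec:main}

\subsection{First Main Result: Transient Behaviour at All Times}

\begin{theorem}\label{th:main}
Let $\mathbf K$ and $h:\calU\to\R$ be smooth, and let $m_*$ be a critical
attractor of order $r$. There are functions
\begin{equation}\label{eq:u}
 u_k(t,s,\xi)=\sum_{|\lambda|=1}\lambda^ta_{k,\lambda}(s,\xi)+e_k(t,\xi),
 \qquad k\ge0,
\end{equation}
independent of $N$ and given by the linear equations
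\eqref{eq:slow}--\eqref{eq:alpha}, in which the sum is finite, the
$a_{k,\lambda}$ are smooth and converge exponentially in $s$, and $e_k$ decays
exponentially in $t$, such that the following holds. For $J\ge0$ let
\[ H_{J,t}(m)=\sum_{k=0}^J\eps^ku_k\big(t,\,t/\tau,\,\Psi(m)/\eps\big). \]
\begin{itemize}
\item[(i)] There are $C,q$ such that, for all $N$, all $t\ge0$ and all
  $m\in\calU_N$,
  \[ |P^th(m)-H_{J,t}(m)|\le C\eps^{J+1}\omega(m)^q. \]
\item[(ii)] If {\rm(NE)} holds then, for all $N$, all $t\ge0$ and all
  $m\in\calU_N$,
  \[ |P^th(m)-\calV_t^{[J]}h(m)|\le
     \frac{C}{(1+t)^{1/(2r)}}\Big(\frac{1+t}{\tau}\Big)^{(J+1)(1+1/r)}. \]
\item[(iii)] If {\rm(NE)} holds, there are $\delta\in(0,1)$ and an integer $J'$
  such that, with $t_0=\lfloor\tau^{1-\delta}\rfloor$, the function
  \[ \widehat H_{J,t}=\begin{cases}\calV_t^{[J']}h&\text{if }t\le t_0,\\
      \calV_{t_0}^{[J']}H_{J,t-t_0}&\text{if }t>t_0\end{cases} \]
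  satisfies, for all $N$,
  \[ \sup_{t\ge0}\ \max_{m\in\calU_N}|P^th(m)-\widehat H_{J,t}(m)|
     \le CN^{-J/(2r+2)}. \]
\end{itemize}
The first two terms are $u_0=h(m_*)$ and
$u_1=Dh(m_*)\big(U^t\,\E[Z_s\mid Z_0=z],\,S^tw\big)$.
\end{theorem}

The idea is that $P$, viewed at scale $\eps$, is a perturbation of the linear
map $A$, and that the first perturbation to survive averaging over $A$ is
$\eps^{2r}L$. The proof is in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

The horizon $\tau$ in (ii) cannot be extended. Suppose that $m_*\in\calU_N$ and
take $h(m)=|x|^2$, where $m-m_*=(x,y)$. Then
$\calV_t^{[1]}h(m_*)=\eps^2(t/\tau)\operatorname{tr}\Sigma$, whereas
$P^th(m_*)\le C\eps^2$ for all $t$ by Lemma~\ref{lem:moments}. When $t\gg\tau$,
the approximation of \cite{GLM} is therefore too large by a factor at least
$ct/\tau$. No such horizon exists in the exponentially stable case.

\begin{prop}\label{prop:exp}
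Let $\mathbf K$ and $h$ be smooth. Assume {\rm(A1)} and that $A$ has spectral
radius less than one. Then $|P^th-\calV_t^{[J]}h|\le CN^{-J-1}$ on $\calU_N$,
uniformly in $t$.
\end{prop}

\subsection{Second Main Result: Steady-State Expansion}

\begin{theorem}\label{th:steady}
Let $\mathbf K$ and $h$ be smooth, and let $m_*$ be a critical attractor of
order $r$. There are constants $c_0=h(m_*),c_1,c_2,\dots$, given by the
recursion \eqref{eq:stein}--\eqref{eq:nuk}, such that for every $J$ and every
stationary law $\pi_N$ of $M$,
\[ \Big|\pi_N(h)-\sum_{k=0}^Jc_kN^{-k/(r+1)}\Big|\le CN^{-(J+1)/(r+1)}. \]
Moreover:
\begin{itemize}
\item[(i)] $c_1=Dh(m_*)V_*+\frac12D^2h(m_*)\cdot W_*$, where $V_*$ and $W_*$ do
  not depend on $h$ and
  \[ W_*=\int(z,0)\otimes(z,0)\,\nu(dz),\qquad
     (I-A)V_*=\tfrac12D^2\Phi(m_*)\cdot W_* . \]
\item[(ii)] $|P^th(m)-\pi_N(h)|\le C(N^{-J}+e^{-ct/\tau})$ for all $t\ge0$ and
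  $m\in\calU_N$.
\end{itemize}
\end{theorem}

Condition (NE) is not needed here. When $1$ is not an eigenvalue of $A$, item
(i) determines $V_*$ by the same formula as in \cite[Theorem~2]{GLM}. The
covariance of $\nu$ takes the place of the solution of the Lyapunov equation,
and $N^{-1/(r+1)}$ takes the place of $1/N$. The proof is in
Section~\ref{sec:proof3}.

\subsection{Proofs}

We use the following theorem of Rosier \cite{Rosier}: an asymptotically stable
continuous homogeneous vector field has a positive definite homogeneous strict
Lyapunov function that is $C^\infty$ away from $0$. Take a power of it and
average over the compact group generated by $U$. This gives a $U$-invariant
function $\varphi$, homogeneous of degree $2$ and smooth away from $0$, with
\begin{equation}\label{eq:rosier}
 c|z|^2\le\varphi(z)\le C|z|^2,\qquad D\varphi(z)b(z)\le-c|z|^{2r+2}.
\end{equation}
By homogeneity, $D\varphi$ is Lipschitz. Under (NE), the same averaging lets us
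assume that $U^TG(Uz)U=G(z)$.

\subsubsection{Proof of Theorem~\ref{th:main}(i)}\label{sec:proof1}

We need three ingredients: moment bounds for $M$, regularity of the semigroup
$e^{sL}$, and an expansion of one step of the chain at scale $\eps$.

\begin{lemma}\label{lem:moments}
For all $m\in\calU$, $|\Phi_t(m)-m_*|\le C(1+t)^{-1/(2r)}$. For every $k\ge1$,
if $M(0)=m\in\calU_N$ then
\[ \|M(t)-m_*\|_k\le C\big(\eps+\min\{|m-m_*|,(1+t)^{-1/(2r)}\}\big). \]
In particular $P^t\omega^q\le C\omega^q$ and $\pi_N(\omega^q)\le C$ for every
$q$.
\end{lemma}

\begin{proof}
Near $0$, (A2) gives a number $\theta<1$ such that
\begin{equation}\label{eq:y}
 |F^y(\eta)|\le\theta|y|+C|x|^{2r+2}.
\end{equation}
Let $\Lambda_0(\eta)=\varphi(x)+|y|^2$. By \eqref{eq:rosier} and \eqref{eq:y},
\[ \Lambda_0(F(\eta))-\Lambda_0(\eta)\le-c|x|^{2r+2}-c|y|^2+C|\eta|^{2r+3}
   \le-c|\eta|^{2r+2} \]
on $\{\Lambda_0\le3a\}$, for a small $a>0$. Use the local chart $\Psi$ to view
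$\Lambda_0$ as a function of $m$ near $m_*$. Compose it with a smooth
non-decreasing function that is the identity on $[0,a]$ and is constant on
$[2a,\infty)$, and extend the result to $\calU$ by this constant. We get a
function $\Lambda_1$ with $\Lambda_1\circ\Phi\le\Lambda_1$ on $\calU$.

The set $\mathcal O=\{\Lambda_1<a\}$ is open in $\calU$ and forward invariant.
By (A1) and compactness, $\Phi_{t_1}(\calU)\subset\mathcal O$ for some
$t_1\ge1$. Let $\Lambda=\sum_{t<t_1}\Lambda_1\circ\Phi_t$. This function is
comparable to $|m-m_*|^2$, and its gradient is Lipschitz and vanishes at $m_*$.
The difference $\Lambda\circ\Phi-\Lambda=\Lambda_1\circ\Phi_{t_1}-\Lambda_1$ is
at most $-c|m-m_*|^{2r+2}$ on $\mathcal O$, and at most
$\max_{\calU}\Lambda_1\circ\Phi_{t_1}-a<0$ elsewhere. Hence
\[ \Lambda\circ\Phi\le\Lambda-c\Lambda^{r+1}\quad\text{on }\calU. \]
So $\Lambda^{-r}$ increases by at least $cr$ at each step, which proves the
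first claim.

Let $k$ be a positive integer. Taylor's formula, $\E[E]=0$ and \eqref{eq:noise}
give
\[ P\Lambda^k\le\Lambda^k-c\Lambda^{k+r}+C(N^{-1}\Lambda^{k-1}+N^{-k})
   \le\Lambda^k-c\Lambda^{k+r}+C\eps^{2k+2r}, \]
where the second step is Young's inequality with $N^{-1}=\eps^{2r+2}$. By
Jensen's inequality, $\ell_t=\E[\Lambda(M(t))^k]$ satisfies
$\ell_{t+1}\le\ell_t-c\ell_t^{1+r/k}+C\eps^{2k+2r}$. If $C_1$ is large, then
$\ell_t^{-r/k}$ increases by at least a positive constant at each step where
$\ell_t\ge C_1\eps^{2k}$. At any other step, $\ell_{t+1}\le(C_1+C)\eps^{2k}$.
Thus $\ell_t\le C\eps^{2k}+C\min\{\ell_0,(1+t)^{-k/r}\}$, which is the second
claim. The bound for $\pi_N$ follows by letting $t\to\infty$.
\end{proof}

Call a smooth function $f$ \emph{tempered} if for every $j$ there are $C,q$
with $|D^jf|\le C(1+|\cdot|)^q$. Call a smooth family $\psi(s,\cdot)$, $s\ge0$,
\emph{decaying} if for all $i,j$ there are $C,c,q$ with
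$|\partial_s^iD^j\psi|\le Ce^{-cs}(1+|\cdot|)^q$. \emph{When {\rm(NE)} is
assumed, we require in both definitions that $q$ does not depend on $j$.} In
either version, both classes are stable under differentiation and under
multiplication by polynomials.

\begin{lemma}\label{lem:diffusion}
The diffusion \eqref{eq:Z} has a unique invariant law $\nu$, and $\nu$ has
moments of all orders. If $f$ is tempered and $\psi$ is decaying, then
\[ \alpha(s)=e^{sL}f+\int_0^se^{(s-s')L}\psi(s')\,ds' \]
solves $\partial_s\alpha=L\alpha+\psi$ and is the sum of a constant and a
decaying family. The function $g=\int_0^\infty(e^{sL}f-\nu(f))\,ds$ is tempered
and $Lg=\nu(f)-f$. The semigroup commutes with composition by $U$ and by $-I$,
and $\nu$ is invariant under both maps.
\end{lemma}

\begin{proof}
On a bounded time interval, $Y=Z-\Sigma^{1/2}B$ solves
$\dot Y=b(Y)+O(1+|Y|^{2r})$ pathwise. By \eqref{eq:rosier} there is no
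explosion from any starting point $z$, and so $Z_s$ is a smooth function of
$z$. Let $\rho\ge1$ be smooth and equal to $\sqrt\varphi$ outside a ball. For
$q\ge1$,
\[ L\rho^q\le(C_q-c_*q|z|^{2r})\rho^q, \]
with $c_*>0$ independent of $q$. It\^o's formula and Jensen's inequality give
\begin{equation}\label{eq:Zmom}
 \E\Big[e^{c_*q\int_0^2|Z_s|^{2r}ds}\Big]\le C\rho(z)^q,\qquad
 \|\rho(Z_s)\|_q\le C\min\{\rho(z),1+s^{-1/(2r)}\};
\end{equation}
for the second bound, note that $\ell(s)=\E[\rho(Z_s)^q]$ satisfies
$\ell'\le C-c\ell^{1+2r/q}$. By (A3) the transition density is positive and
continuous, so compact sets are small. Together with
$L\rho^q\le C-c\rho^q$, these are the hypotheses of \cite[Theorem~6.1]{MT},
which gives a unique invariant law $\nu$, with $\nu(\rho^q)<\infty$ and
\begin{equation}\label{eq:ergodic}
 |e^{sL}f-\nu(f)|\le Ce^{-cs}\rho^q\quad\text{whenever }|f|\le\rho^q .
\end{equation}
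We claim that if $|D^if|\le\rho^q$ for $0\le i\le j$, then
\begin{equation}\label{eq:semigroup}
 |D^j(e^{sL}f-\nu(f))|\le Ce^{-cs}\rho^{q'}\qquad(s\ge0),
\end{equation}
where $C,c,q'$ depend only on $j$ and $q$, and $q'=q$ under (NE).

\textbf{Case $s\le2$.} Let $\mathcal J_{s',s}$ be the propagator of
$\dot v=Db(Z_s)v$. Since $|Db(z)|\le C|z|^{2r}$, the first bound in
\eqref{eq:Zmom} shows that every $\|\mathcal J_{s',s}\|_k$ is polynomially
bounded in $z$.

Under (NE) these norms are bounded in $z$. Indeed, modify $G$ in the unit ball
so that it is smooth and positive definite on $\R^d$. Then $G$, $G^{-1}$ and
the derivatives of $G$ are bounded. Apply the generator of the pair $(Z,v)$ to
$(v^TG(z)v)^k$. The first-order part is non-positive outside the unit ball, by
(NE). Inside the ball it is at most $C(v^TGv)^k$, and the second-order part
obeys this bound everywhere. Gronwall's lemma gives the assertion.

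For $j\ge2$, $D^jZ_s$ is a finite sum of terms
\[ \int_0^s\mathcal J_{s',s}\,D^lb(Z_{s'})
   [D^{j_1}Z_{s'},\dots,D^{j_l}Z_{s'}]\,ds',\qquad
   l\ge2,\quad j_1+\dots+j_l=j. \]
By \eqref{eq:Zmom}, $\|D^lb(Z_{s'})\|_k\le C(s')^{-(2r-1)/(2r)}$, which is
integrable and independent of $z$. By H\"older's inequality and induction on
$j$, every $\|D^jZ_s\|_k$ with $j\ge1$ is polynomially bounded in $z$, and is
bounded under (NE). Differentiating $\E[f(Z_s)]$ under the expectation gives
\eqref{eq:semigroup}. In particular $e^{sL}f$ is tempered, and Dynkin's formula
gives $\partial_se^{sL}f=Le^{sL}f$.

\textbf{Case $s\ge1$.} Let $u=e^{sL}f-\nu(f)$ and $\varrho=(1+|z|)^{-2r-1}$.
Rescale the cylinder $[s-\varrho^2,s]\times B(z,\varrho)$ to unit size. The
diffusion matrix is unchanged. The drift becomes $\varrho\,b(z+\varrho\,\cdot)$,
which is bounded together with all its derivatives, uniformly in $z$. The
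interior Schauder estimates \cite[Chapter~8]{Krylov} then bound $|D^ju(s,z)|$
by $C\varrho^{-j}$ times the supremum of $|u|$ on the cylinder. With
\eqref{eq:ergodic}, this gives \eqref{eq:semigroup} for some $q'$. Under (NE)
and for $s\ge2$, differentiate $u(s,z)=\E[u(s-1,Z_1)]$. The moments of $Z_1$
and of its derivatives are bounded in $z$, so $|D^ju(s,z)|\le Ce^{-cs}$. This
proves the claim.

Integrating \eqref{eq:semigroup} gives the statement on $g$ and the bounds on
the space derivatives of $\alpha$, the constant being
$\nu(f)+\int_0^\infty\nu(\psi(s))\,ds$. The bounds on time derivatives follow
from the equation. The symmetries hold because $b$ is odd and commutes with
$U$, and $U\Sigma U^T=\Sigma$.
\end{proof}

For a function $f(\xi)$, write $f^\eps(m)=f(\Psi(m)/\eps)$ and $Tf=f\circ A$.
For $|\lambda|=1$, let $\calC_\lambda$ be the space of tempered complex
functions of $z$ alone such that $f(Uz)=\lambda f(z)$. Let $\calS$ be spanned
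by the products of such functions with non-constant monomials in $w$. We work
in the space of finite sums
\[ \calF=\calS\oplus\bigoplus_{|\lambda|=1}\calC_\lambda , \]
with projections $\Pi_\calS$ and
$\Pi_\lambda f(z)=\lim_t\frac1t\sum_{i<t}\lambda^{-i}f(U^iz,0)$. In complex
coordinates that diagonalise $U$, one sees that $\calF$ contains the
polynomials and is stable under $T$, under differentiation and under
multiplication by polynomials. A \emph{decaying family in $\calF$} is one that
involves a fixed finite set of values of $\lambda$ and of monomials in $w$,
with decaying coefficients.

On the products of $\calC_\mu$ with the monomials of a given positive degree,
$T$ acts as a constant matrix of spectral radius less than one. Hence
$\lambda-T$ is invertible on $\ker\Pi_\lambda$, and its inverse preserves
decaying families. All sums being finite, no small divisors occur.

\begin{lemma}\label{lem:step}
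There are operators $Q_0=T$ and
$Q_jf(\xi)=\sum_{1\le|\gamma|\le j}p_{j,\gamma}(\xi)(\partial^\gamma f)(A\xi)$
for $j\ge1$, with real polynomials $p_{j,\gamma}$, such that:
\begin{itemize}
\item[(a)] if $|D^if|\le(1+|\xi|)^q$ for $1\le i\le J+1$, then on $\calU_N$
  \[ \Big|Pf^\eps-\sum_{j=0}^J\eps^j(Q_jf)^\eps\Big|
     \le C\eps^{J+1}\omega^{q'}, \]
  with $C,q'$ depending only on $J$ and $q$;
\item[(b)] for $1\le j<2r$, we have $\Pi_\lambda Q_j=0$ on $\calF$ and $Q_j=0$
  on $\calC_\lambda$;
\item[(c)] $\Pi_\lambda Q_{2r}f=\lambda Lf$ for $f\in\calC_\lambda$;
\item[(d)] $Q_j$ preserves parity in $\xi$ if $j$ is even, and reverses it if
  $j$ is odd.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m$ lie in a small fixed neighbourhood of $m_*$. Put $\eta=\Psi(m)=\eps\xi$
and $\Delta=\Psi(M(1))/\eps-A\xi$. Then
\[ \eps\Delta=\big[F(\eta)-A\eta\big]+\big[\Psi(\Phi(m)+E)-\Psi(\Phi(m))\big]. \]
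The second bracket is a polynomial in $E$ with smooth coefficients, no constant
term, and linear part $(I+O(|\eta|))E$. By \eqref{eq:noise},
$\E[(\eps\Delta)^\gamma]=\Theta_\gamma(\eta,1/N)$, where $\Theta_\gamma$ is
smooth in $\eta$ and polynomial in $1/N$. Define the $Q_j$ by the following
identity of formal series in $\eps$:
\begin{equation}\label{eq:Q}
 \sum_j\eps^jQ_jf(\xi)=\sum_\gamma
 \frac{\Theta_\gamma(\eps\xi,\eps^{2r+2})}{\eps^{|\gamma|}\,\gamma!}
 (\partial^\gamma f)(A\xi).
\end{equation}
In $\Theta_\gamma$, each factor $F(\eta)-A\eta$ contributes at least $\eps^2$
and each factor $E$ at least $\eps^{r+1}$. The term of index $\gamma$ therefore
has order at least $|\gamma|$, and $Q_j$ has the stated form. The substitution
$(\eps,\xi)\mapsto(-\eps,-\xi)$ leaves $\Theta_\gamma(\eps\xi,\eps^{2r+2})$
unchanged, which gives (d).

For (a), expand $f(A\xi+\Delta)$ to order $J$. Since
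$\|\Delta\|_k\le C\eps\omega^2$ for all $k$, the expected remainder is
$O(\eps^{J+1}\omega^{q'})$. Truncating $\Theta_\gamma$ after order $J+|\gamma|$
in $\eps$ changes it by $O((\eps\omega)^{J+|\gamma|+1})$, which gives an error
of the same form. This proves (a) near $m_*$. For the other $m$ we have
$\omega\ge c/\eps$, while $Pf^\eps-(Tf)^\eps$ and the $(Q_jf)^\eps$, $j\ge1$,
are bounded by a power of $1/\eps$. It then suffices to increase $q'$.

By (A2), the identity
$F(\eps\xi)-\eps A\xi=\eps^{2r+1}(Ub(z),0)+O(\eps^{2r+2})$ holds for the
$z$-components at every $\xi$, and for all components when $w=0$. For these
components, the series of the moments of $\Delta$ are, up to $O(\eps^{2r+1})$,
\[ \E[\Delta]=\eps^{2r}(Ub(z),0),\qquad
   \E[\Delta^{\otimes2}]=\eps^{2r}\Gamma(m_*),\qquad
   \E[\Delta^{\otimes j}]=0\quad(j\ge3). \]
As $\Pi_\lambda$ only uses values at $w=0$, this proves (b). For
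$f\in\calC_\lambda$ it also gives
\[ Q_{2r}f(z)=Df(Uz)Ub(z)+\tfrac12D^2f(Uz)\cdot\Gamma^{xx}
 =\lambda\big(Df\,b+\tfrac12D^2f\cdot U^{-1}\Gamma^{xx}U\big)(z). \]
The projection $\Pi_\lambda$ fixes $Df\,b$ and replaces $U^{-1}\Gamma^{xx}U$ by
its average $\Sigma$. This is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
One step of the chain increases $s=t/\tau$ by $\eps^{2r}$. Matching powers of
$\eps$ in $H_{t+1}=PH_t$ and $H_0=h$ leads to the equations
\begin{gather}
 (\lambda-T)a_{k,\lambda}=\sum_{j\ge1}Q_ja_{k-j,\lambda}
   -\lambda\sum_{i\ge1}\frac1{i!}\partial_s^ia_{k-2ri,\lambda},\label{eq:slow}\\
 e_k(t+1)=Te_k(t)+d_k(t),\qquad d_k=\sum_{j\ge1}Q_je_{k-j},\label{eq:fast}\\
 \sum_\lambda a_{k,\lambda}(0)+e_k(0)=h_k,\label{eq:init}
\end{gather}
where terms with a negative index are zero. Write
$a_{k,\lambda}=\alpha_{k,\lambda}+\beta_{k,\lambda}$ with
$\alpha_{k,\lambda}=\Pi_\lambda a_{k,\lambda}$. By Lemma~\ref{lem:step}(b), the
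$\Pi_\lambda$-component of \eqref{eq:slow} holds automatically at indices below
$2r$. By (b) and (c), at index $k+2r$ it reads
\begin{multline}\label{eq:alpha}
 \partial_s\alpha_{k,\lambda}=L\alpha_{k,\lambda}
 +\lambda^{-1}\Pi_\lambda\Big(Q_{2r}\beta_{k,\lambda}
 +\sum_{j\ge1}Q_{2r+j}a_{k-j,\lambda}\Big)\\
 -\sum_{i\ge2}\frac1{i!}\partial_s^i\alpha_{k-2r(i-1),\lambda}.
\end{multline}

\textbf{Solution of the equations.} We proceed by induction on $k$ and maintain
three properties. Only finitely many $a_{k,\lambda}$ are non-zero. Each of them
is a decaying family in $\calF$, plus a constant if $\lambda=1$. The function
$e_k(t)$ tends to $0$ exponentially in a finite-dimensional subspace of
$\calF$.

First, the component of \eqref{eq:slow} in $\ker\Pi_\lambda$ determines
$\beta_{k,\lambda}$. It is decaying, because $\partial_s$ and the $Q_j$ with
$j\ge1$ annihilate constants.

Second, we solve the $\calS$-component of \eqref{eq:fast} forwards from
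$\Pi_\calS e_k(0)=\Pi_\calS(h_k-\sum_\mu\beta_{k,\mu}(0))$, and the other
components backwards:
\[ \Pi_\lambda e_k(t)=-\sum_{i\ge t}\lambda^{t-1-i}\Pi_\lambda d_k(i). \]
The data lie in a finite-dimensional subspace that is stable under $T$ and the
projections, $d_k$ decays exponentially, and $T$ has spectral radius less than
one on the $\calS$-part of this subspace. So $e_k$ decays exponentially.

Third, the source term of \eqref{eq:alpha} is now known, is decaying and lies
in $\calC_\lambda$. We solve \eqref{eq:alpha} by Lemma~\ref{lem:diffusion},
from $\alpha_{k,\lambda}(0)=\Pi_\lambda(h_k-e_k(0)-\sum_\mu\beta_{k,\mu}(0))$.
This choice ensures \eqref{eq:init}. The solution stays in $\calC_\lambda$, so
its limiting constant is zero unless $\lambda=1$. All the data vanish for all
but finitely many $\lambda$. This completes the induction.

The construction is invariant under complex conjugation, so the functions
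\eqref{eq:u} are real. For $k\le1$ all source terms vanish, which gives the
stated $u_0$ and $u_1$.

\textbf{Error estimate.} Let $s=t/\tau$. In $PH_{J,t}$, apply
Lemma~\ref{lem:step}(a) at order $J-k$ to $a_{k,\lambda}(s)$ and to $e_k(t)$.
In $H_{J,t+1}$, expand $a_{k,\lambda}(s+\eps^{2r})$ to the same order in
$\eps$. By \eqref{eq:slow} and \eqref{eq:fast}, the terms of order at most $J$
agree. The remainders involve only derivatives of positive order, so the
limiting constants do not contribute to them. Since $t\ge s$, we get
\[ |PH_{J,t}-H_{J,t+1}|\le C\eps^{J+1}e^{-ct/\tau}\omega^q . \]
By \eqref{eq:init} and Taylor's formula, $|h-H_{J,0}|\le C\eps^{J+1}\omega^q$.
Now
\begin{equation}\label{eq:telescope}
 P^th-H_{J,t}=P^t(h-H_{J,0})+\sum_{i<t}P^{t-1-i}(PH_{J,i}-H_{J,i+1}).
\end{equation}
By Lemma~\ref{lem:moments}, this is at most
$C\tau\eps^{J+1}\omega^q=C\eps^{J+1-2r}\omega^q$ in absolute value. Apply this
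bound with $J+2r$ in place of $J$. Since
$|H_{J+2r,t}-H_{J,t}|\le C\eps^{J+1}\omega^q$, the result follows.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{th:main}(ii)--(iii) and of
Proposition~\ref{prop:exp}}\label{sec:proof2}

The bound in (i) deteriorates far from $m_*$. We now show that the series in
$1/N$ remains accurate until the chain is close enough to $m_*$ for (i) to take
over. The first lemma needs no stability assumption.

\begin{lemma}\label{lem:residual}
For smooth $f$, on $\calU_N$ and with $C$ independent of $f$,
\[ |P^tf-\calV_t^{[J]}f|\le\frac{C}{N^{J+1}}\sum_{i<t}\sum_{k=0}^J\
   \max_{2\le j\le2(J-k)+2}\|D^j\calV_{k,i}f\| . \]
\end{lemma}

\begin{proof}
A Taylor expansion of order $2p+1$ around $\Phi(m)$ and \eqref{eq:noise} give
\[ \Big|Pg-\sum_{l\le p}N^{-l}\calL_lg\Big|
   \le CN^{-p-1}\max_{2\le j\le2p+2}\|D^jg\| . \]
Take $g=\calV_{k,i}f$ and $p=J-k$, multiply by $N^{-k}$ and sum over $k$. By
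\eqref{eq:V} this bounds $P\calV_i^{[J]}f-\calV_{i+1}^{[J]}f$. Then telescope
as in \eqref{eq:telescope}.
\end{proof}

\begin{lemma}\label{lem:flow}
Under {\rm(NE)}, $\|D^j\Phi_t\|\le C(1+t)^{(j-1)/(2r)}$ for every $j\ge1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, all orbits are in any given neighbourhood of $m_*$
after a bounded time. It is thus enough to bound the derivatives of the
iterates $F_i$ of $F$ along an orbit $\eta_i=(x_i,y_i)$ that stays near $0$ and
satisfies $|\eta_i|\le C(1+i)^{-1/(2r)}$. We first show that every solution of
$\zeta_{i+1}=DF(\eta_i)\zeta_i+f_i$ satisfies
\begin{equation}\label{eq:linear}
 |\zeta_t|\le C\Big(|\zeta_0|+\sum_{i<t}|f_i^x|+\max_{i<t}|f_i^y|\Big).
\end{equation}
By (A2), for some $\theta'<1$,
\begin{align}
 \zeta^x_{i+1}&=U(I+Db(x_i))\zeta^x_i+O(|\eta_i|^{2r+1}|\zeta_i|)+f_i^x,
   \label{eq:zx}\\
 |\zeta^y_{i+1}|&\le\theta'|\zeta^y_i|+C|\zeta^x_i|+|f_i^y|.\label{eq:zy}
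\end{align}
Consider the cone $\mathcal K=\{x\ne0,\ |y|\le|x|\}$. In it,
$|F^x|\ge|x|-C|x|^{2r+1}$, so by \eqref{eq:y} an orbit that enters $\mathcal K$
stays there. Before it enters, $|x_i|\le|y_i|$, and \eqref{eq:y} shows that
$|\eta_i|\le Ce^{-ci}$. In $\mathcal K$ we have
$U^{-1}x_{i+1}=x_i+b(x_i)+O(|x_i|^{2r+2})$. The $U$-invariance of $G$, the
bounds $|D^lG(x)|\le C|x|^{-l}$ and (NE) then give
\[ (I+Db(x_i))^TU^TG(x_{i+1})U(I+Db(x_i))\le(1+C|x_i|^{2r+1})\,G(x_i). \]

Let $p_i$ be the Euclidean norm of $\zeta^x_i$ before the orbit enters
$\mathcal K$, and its $G(x_i)$-norm from then on. Let
$\delta_i=C|\eta_i|^{2r}$ in the first phase and $\delta_i=C|\eta_i|^{2r+1}$ in
the second. Then $\sum_i\delta_i\le C$, and by \eqref{eq:zx}
\[ p_{i+1}\le p_i+\delta_i|\zeta_i|+C|f^x_i|, \]
except for a constant factor at the one step where the norm changes. By
\eqref{eq:zy},
$|\zeta_i|\le C(|\zeta_0|+\max_{l\le i}p_l+\max_{l<i}|f^y_l|)$. The discrete
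Gronwall lemma gives \eqref{eq:linear}.

The case $j=1$ is \eqref{eq:linear} with $f_i=0$. For $j\ge2$, let $\zeta_i$ be
$D^jF_i(\eta_0)$ applied to unit vectors. Then $\zeta_0=0$, and $f_i$ is a
finite sum of terms
\begin{equation}\label{eq:faa}
 D^lF(\eta_i)[D^{j_1}F_i,\dots,D^{j_l}F_i],\qquad l\ge2,\quad
 j_1+\dots+j_l=j .
\end{equation}
By induction, the product of the norms of the arguments is at most
$C(1+t)^{(j-l)/(2r)}$ for $i<t$. Moreover $D^lF^y$ is bounded, and
\[ \sum_{i<t}|D^lF^x(\eta_i)|\le C\sum_{i<t}(1+i)^{-(2r+1-l)_+/(2r)}
   \le C(1+t)^{(l-1)/(2r)} . \]
We conclude by \eqref{eq:linear}.
\end{proof}

\begin{lemma}\label{lem:outer}
Assume {\rm(NE)} and let $[f]_{p,\ell}=\max_{1\le j\le p}\ell^j\|D^jf\|$. If
$0<\ell\le1$ and $t\ell^{2r}\le1$, then on $\calU_N$
\[ |P^tf-\calV_t^{[J]}f|\le C\Big(\frac{t}{N\ell^2}\Big)^{J+1}[f]_{2J+2,\ell}, \]
with $C$ independent of $\ell$ and $f$.
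\end{lemma}

\begin{proof}
We may assume that $t\ge1$. For $i\le t$, Lemma~\ref{lem:flow} gives
$\|D^j\Phi_i\|\le C\ell^{1-j}$. Hence $[g\circ\Phi_i]_{p,\ell}\le C[g]_{p,\ell}$
by the chain rule. The definition of $\calL_l$ gives
$[\calL_lg]_{p,\ell}\le C\ell^{-2l}[g]_{p+2l,\ell}$. For $k\ge1$, the recursion
\eqref{eq:V} unfolds to
\begin{equation}\label{eq:duhamel}
 \calV_{k,i}f=\sum_{i'<i}\sum_{l=1}^k(\calL_l\calV_{k-l,i'}f)\circ\Phi_{i-1-i'} .
\end{equation}
By induction on $k$, $[\calV_{k,i}f]_{p,\ell}\le C(t/\ell^2)^k[f]_{p+2k,\ell}$.
Each maximum in Lemma~\ref{lem:residual} is therefore at most
$Ct^k\ell^{-2J-2}[f]_{2J+2,\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii) and (iii)]
For (ii), take $\ell=(1+t)^{-1/(2r)}$ in Lemma~\ref{lem:outer}, and use
$[h]_{p,\ell}\le C\ell$ and $N=\tau^{1+1/r}$.

For (iii), let $q$ be the exponent in (i) and $\delta=1/(q+1)$. For $t\le t_0$,
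the error is $O(\tau^{-\delta(J'+1)})$ by (ii). Let $t>t_0$. Since
$(1+t_0)^{-1/(2r)}\le\eps^{1-\delta}$, Lemma~\ref{lem:moments} gives
$P^{t_0}\omega^q\le C\eps^{-\delta q}\le C/\eps$ on $\calU_N$. Applying
$P^{t_0}$ to the bound (i) at time $t-t_0$, we get
\[ |P^th-P^{t_0}H_{J,t-t_0}|\le C\eps^J . \]
Under (NE), the growth exponents of tempered and decaying functions do not
depend on the order of the space derivative. So there is $q_0$, depending on
$J$ but not on $j$, such that $|D_\xi^ju_k|\le C_j(1+|\xi|)^{q_0}$ for $k\le J$,
uniformly in $t$ and $s$. As $|\Psi|/\eps\le C/\eps$ on $\calU$, it follows that
$[H_{J,t-t_0}]_{p,\eps}\le C_p\eps^{-q_0}$ for every $p$. Lemma~\ref{lem:outer}
with $\ell=\eps$ now gives
\[ |P^{t_0}H_{J,t-t_0}-\calV_{t_0}^{[J']}H_{J,t-t_0}|
   \le C\tau^{-\delta(J'+1)}\eps^{-q_0}. \]
It remains to choose $J'$ such that $2r\delta(J'+1)\ge J+q_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
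In a suitable norm, $|D\Phi|\le\theta<1$ on a ball around $m_*$. By (A1) and
compactness, all orbits enter this ball in bounded time. The chain rule, in the
form \eqref{eq:faa}, shows by induction on $j\ge1$ that $\|D^j\Phi_t\|$ decays
exponentially in $t$. By \eqref{eq:duhamel} and induction on $k$, so does
$\|D^j\calV_{k,t}h\|$. The sum in Lemma~\ref{lem:residual} is thus bounded in
$t$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:steady}}\label{sec:proof3}

\begin{proof}
As in \cite{GLM} we use Stein's method, but with two Poisson equations: one for
the diffusion and one for the linear map. For $f\in\calF$, let
$\langle f\rangle=\pi_N(f^\eps)$ and
$\nu_0(f)=\int f(z,0)\,\nu(dz)=\nu(\Pi_1f)$. Define
\begin{equation}\label{eq:stein}
\begin{gathered}
 g_0=\int_0^\infty\big(e^{sL}\Pi_1f-\nu_0(f)\big)ds,\qquad
 g_1=(I-T)^{-1}(I-\Pi_1)(f+Q_{2r}g_0),\\
 R_jf=Q_{2r+j}g_0+Q_jg_1\qquad(j\ge1).
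\end{gathered}
\end{equation}
By Lemma~\ref{lem:diffusion}, $g_0\in\calC_1$, and so $g_1$ and $R_jf$ lie in
$\calF$. By Lemma~\ref{lem:step}(c),
\[ Q_{2r}g_0+(T-I)g_1=Lg_0-(I-\Pi_1)f=\nu_0(f)-f . \]
Stationarity gives $\pi_N\big((P-I)(\eps^{-2r}g_0^\eps+g_1^\eps)\big)=0$.
Expand this identity by Lemma~\ref{lem:step}(a) and (b), and bound the
remainder by Lemma~\ref{lem:moments}. For every $J$ we obtain
\[ \langle f\rangle=\nu_0(f)+\sum_{j=1}^J\eps^j\langle R_jf\rangle
   +O(\eps^{J+1}). \]
Define
\begin{equation}\label{eq:nuk}
 \nu_k(f)=\sum_{j=1}^k\nu_{k-j}(R_jf)\quad(k\ge1),\qquad
 c_k=\sum_{l=0}^{2k}\nu_{2k-l}(h_l).
\end{equation}
By induction on $J$, $\langle f\rangle=\sum_{k\le J}\eps^k\nu_k(f)+O(\eps^{J+1})$
for all $f\in\calF$. Taylor's formula and Lemma~\ref{lem:moments} then give
\[ \pi_N(h)=\sum_{k+l\le J}\eps^{k+l}\nu_k(h_l)+O(\eps^{J+1}). \]
The functions $g_0$ and $g_1$ have the parity of $f$, and $\nu_0$ vanishes on
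odd functions. By Lemma~\ref{lem:step}(d) and induction, $\nu_k(h_l)=0$ when
$k+l$ is odd. Since $\eps^2=N^{-1/(r+1)}$, the expansion is proved.

Applied to linear and quadratic functions, the expansion shows that under
$\pi_N$
\[ \E[M-m_*]=\eps^2V_*+O(\eps^4),\qquad
   \E[(M-m_*)^{\otimes2}]=\eps^2W_*+O(\eps^4), \]
for some vector $V_*$. Third absolute moments are $O(\eps^3)$. A second-order
Taylor expansion of $h$ gives the formula for $c_1$. The same expansion of
$\Phi$ in the identity $\E[M]=\E[\Phi(M)]$ gives the equation for $V_*$. This
proves (i).

For (ii) we may assume that $t\ge t_2=\lceil\tau\rceil$. Use
Theorem~\ref{th:main}(i) at a high enough order, and the decay of the
$a_{k,\lambda}$ and $e_k$. There is a number $\bar h_N$ such that
$|P^{t-t_2}h-\bar h_N|\le C(N^{-J}+e^{-ct/\tau})\omega^q$. By
Lemma~\ref{lem:moments}, $P^{t_2}\omega^q\le C$, and so
$|P^th-\bar h_N|\le C(N^{-J}+e^{-ct/\tau})$. Integrating against $\pi_N$ and
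letting $t\to\infty$ gives $|\pi_N(h)-\bar h_N|\le CN^{-J}$.
\end{proof}

\section{Refined Mean Field at Period-Doubling and Neimark--Sacker Points}
\label{sec:codim}

In the most common cases, (NE) is automatic and the first steady-state
correction is explicit. We write $\Ge$ for Euler's gamma function.

\begin{prop}\label{prop:codim}
Let $m_*$ be a critical attractor of order $r$. Suppose that $d=1$, or that
$d=2$ and $U$ is a rotation by an angle $\vartheta$ with
$e^{\mathrm ij\vartheta}\ne1$ for $1\le j\le2r+2$. Then {\rm(NE)} holds.
Moreover $\Sigma=\sigma^2I$ and $z\cdot b(z)=-\kappa|z|^{2r+2}$ for some
$\sigma,\kappa>0$, and the $xx$-block of $W_*$ is
\[ \frac1d\Big(\frac{(r+1)\sigma^2}{\kappa}\Big)^{1/(r+1)}
   \frac{\Ge\big(\frac{d+2}{2r+2}\big)}{\Ge\big(\frac{d}{2r+2}\big)}\,I . \]
\end{prop}

\begin{proof}
If $d=1$, then $b(z)=-\kappa z^{2r+1}$ and we take $G=1$. If $d=2$, identify
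$\R^2$ with $\mathbb C$. A monomial $z^p\bar z^{p'}$ of degree $2r+1$ commutes
with $U$ only if $e^{\mathrm i(p-p'-1)\vartheta}=1$, that is, only if $p=p'+1$.
Hence $b(z)=-(\kappa+\mathrm i\kappa')|z|^{2r}z$, and $\kappa>0$ by stability.
The diffeomorphism $\Xi(z)=z\,e^{-\mathrm i(\kappa'/\kappa)\log|z|}$ of
$\mathbb C\setminus\{0\}$ transforms $b$ into $-\kappa|z|^{2r}z$. This field is
minus the gradient of a convex function, so its flow does not expand the
Euclidean metric. Thus $G=D\Xi^TD\Xi$, which is homogeneous of degree $0$,
satisfies (NE). The matrix $\Sigma$ is scalar because it commutes with $U$.

In both cases $\nu$ has a density proportional to
$\exp(-\kappa|z|^{2r+2}/((r+1)\sigma^2))$, since the rotational part of $b$ is
divergence free and tangent to circles. Integration in polar coordinates gives
$W_*$.
\end{proof}

For $r=1$, this covers supercritical period-doubling points, and supercritical
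Neimark--Sacker points without strong resonance, whose first Lyapunov
coefficient is non-zero. At such points, Theorems~\ref{th:main}
and~\ref{th:steady} apply in full as soon as (A1) and (A3) hold.

\section{Refined Mean Field for the Two-State Model}\label{sec:example}

The model of \cite[Section~7]{GLM} has states $0$ and $1$. At the critical
value of its parameter,
\[ \mathbf K(m)=\begin{pmatrix}1-\frac34m_0&\frac34m_0\\1&0\end{pmatrix}. \]

\subsection{Computation of $\Psi$, $b$ and $\Sigma$}

Let $u=m_0-\frac23$, $\chi=\frac38$ and $\sigma^2=\frac16$. In the coordinate
$u$,
\[ \Phi(u)=-u-2\chi u^2,\qquad
   \Gamma=\tfrac34m_0^2(1-\tfrac34m_0)
   =\sigma^2\big(1+4\chi u-16\chi^2u^2+O(u^3)\big). \]
The map $\Phi_2$ is increasing, and
$\Phi_2(u)-u=-\frac9{16}u^3(2+\frac34u)$ vanishes on the simplex only at $u=0$.
So (A1) holds. With $x=\Psi(u)=u+\chi u^2$ we find
\begin{equation}\label{eq:exnf}
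 F(x)=-x+4\chi^2u^2x,\qquad u^2=x^2-2\chi x^3+5\chi^2x^4+O(x^5).
\end{equation}
The attractor is therefore critical of order $1$, with $U=-1$,
$b(z)=-4\chi^2z^3$ and $\Sigma=\sigma^2$. Condition (NE) holds by
Proposition~\ref{prop:codim}.

\subsection{Results}

Here $\tau=\sqrt N$. This agrees with the experiments of \cite{GLM}, in which
the $1/N$ refinement deteriorates after $t=7$ for $N=10$ and after $t=12$ for
$N=30$; both times are close to $2.2\sqrt N$. Theorem~\ref{th:main}(iii) gives
approximations that remain accurate at all later times. In steady-state we have
the following.

\begin{prop}\label{prop:example}
Let $\varpi=\Ge(3/4)/\Ge(1/4)$. In steady-state,
\[ \E[M_0]=\frac23-\frac{\varpi}{2\sqrt3}\,\frac1{\sqrt N}
   +\Big(\frac{17\varpi^2}{64}-\frac{11}{768}\Big)\frac1N+O(N^{-3/2}). \]
\end{prop}

\begin{proof}
Stationarity gives $\E[u]=\E[\Phi(u)]$, that is, $\E[u]=-\chi\E[u^2]$. We thus
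apply Theorem~\ref{th:steady} to $h=u^2$. The density of $\nu$ is proportional
to $e^{-27z^4/16}$, so its moments $\mu_j=\nu(z^j)$ satisfy
\[ \chi\mu_2=\frac{\varpi}{2\sqrt3},\qquad \chi^2\mu_4=\frac1{48},\qquad
   \mu_6=3\mu_2\mu_4,\qquad \mu_8=5\mu_4^2 . \]
For odd $f$, \eqref{eq:stein} gives $g_0=0$ and $R_1f=Q_1g_1=0$, so
$\nu_1(f)=0$. By \eqref{eq:nuk} and \eqref{eq:exnf}, $c_1=\mu_2$ and
$c_2=\nu_2(z^2)+5\chi^2\mu_4$.

To compute $\nu_2(z^2)$, note that
$\Psi(\Phi+E)=F+(1+2\chi\Phi)E+\chi E^2$ and $(1+2\chi\Phi)^2=1+4\chi F$. Up to
$O(\eps^5)$, the variable $-\Delta$ in the proof of Lemma~\ref{lem:step}
therefore has mean
\[ \eps^2b(z)+\eps^3(8\chi^3z^4-\chi\sigma^2)
   -\eps^4(20\chi^4z^5+4\chi^2\sigma^2z), \]
variance $\eps^2\sigma^2-36\eps^4\chi^2\sigma^2z^2$, and no higher cumulants.
For even $g$ we have $g(-z+\Delta)=g(z-\Delta)$. It follows that $Q_2g=Lg$,
that $Q_3g$ is odd, and that
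\[ Q_4g=\tfrac12L^2g+(2\chi^2\sigma^2z-44\chi^4z^5)g'
   -12\chi^2\sigma^2z^2g'' . \]
For $f=z^2$, the function $g=g_0$ is even, $Lg=\mu_2-z^2$ and $g_1=0$. Hence
$\nu_2(z^2)=\nu_1(Q_3g)+\nu(Q_4g)=\nu(Q_4g)$. Let
$p=26\chi^2z^2-\frac{140}{3}\chi^4\sigma^{-2}z^6$. Using $\nu(L^2g)=0$ and
integrating by parts twice,
\begin{align*}
 \nu(Q_4g)&=\nu\big((26\chi^2\sigma^2z-140\chi^4z^5)g'\big)
   =\tfrac{\sigma^2}2\nu(p'g')=-\nu(p\,Lg)\\
  &=26\chi^2(\mu_4-\mu_2^2)-\tfrac{140}3\chi^4\sigma^{-2}(\mu_8-\mu_6\mu_2)
   =-\chi^2\big(\tfrac{19}6\mu_4+\tfrac{17}2\mu_2^2\big).
\end{align*}
So $c_2=\chi^2(\frac{11}6\mu_4-\frac{17}2\mu_2^2)
=\frac{11}{288}-\frac{17}{24}\varpi^2$. Multiplying $c_1$ and $c_2$ by $-\chi$
gives the result.
\end{proof}

Numerically, the expansion is $\frac23-0.09757/\sqrt N+0.01602/N$. The value
$0.14$ printed in \cite{GLM} is thus not the asymptotic coefficient of $1/N$.
As an illustration that can be checked by hand, take $N=3$. The stationary law
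of $3M_0$ is $(27,36,36,64)/163$, so $\E[M_0]=100/163\approx0.6135$. Our
expansion gives $0.6157$, the fitted formula $0.6570$, and the classical mean
field approximation $0.6667$.

\section{Conclusion}\label{sec:conclusion}

At a critical attractor, the refined mean field approximation can be continued
to all times and to every order. The price is a series in fractional powers of
$N$, whose coefficients solve linear equations for a diffusion in the neutral
directions. These equations do not depend on $N$.

Our results have limits. We assume more smoothness than \cite{GLM}, and our
error constants are not explicit. Without (NE), the expansions do not describe
the early transient from initial states far from the attractor. Jordan blocks
on the unit circle, neutral directions that are stabilised at different
degrees, degenerate noise and multiple attractors are not treated.

\end{document}
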